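# The query cost of diffusing a Born-encoded model over permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can hold a distribution $h$ over the permutations of $n$ objects in its *Born encoding*, the state with amplitudes $\sqrt{h(\sigma)}$. Belis et al. observed that their Fourier-space diffusion, applied to this state, no longer follows the Markov chain of the underlying model. We determine how well any algorithm can follow the chain if it accesses $h$ only through a preparation unitary and its inverse, and must work for every $h$. For a fixed number $d$ of random transposition steps with holding probability $p$, returning the input unchanged guarantees fidelity $p^d$. We prove that exceeding this by any constant takes $\sqrt{n!}/\mathrm{poly}(n)$ queries, while $\mathcal O(\sqrt{n!})$ queries give any constant fidelity below one. More generally, we find the best fidelity for every $p$, $d$ and query budget, up to an arbitrarily small additive constant and a $\mathrm{poly}(n)$ factor in the budget. The proof rests on a sharp threshold in the same access model: marginalizing one bit of a Born encoding on $2N$ points takes $\mathcal O(1)$ queries at any fixed fidelity below $12\sqrt2-16$, and $\Omega(\sqrt N/\log N)$ queries at any fixed fidelity above it.

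## I. Introduction

Tracking and ranking problems call for a belief over the symmetric group $\mathbb S_n$ that is revised as data arrive. In the models of Kondor, Howard and Jebara [1] and of Huang, Guestrin and Guibas [2], the belief alternates between *diffusion*, which is a random walk on the group, and *conditioning* by Bayes' rule.

Belis, Crognaletti, Argenton, Grossi and Schuld [3] gave quantum versions of both operations, for two encodings of the belief $h$. In the *amplitude encoding* the amplitudes are proportional to $h$. Their circuit then performs $d$ exact diffusion steps with success probability at least $(2p-1)^{2d}$, for holding probability $p>1/2$, but measurements follow $h^2$. In the *Born encoding* the amplitudes are $\sqrt h$. Measurements and conditioning are then correct, but the circuit diffuses $\sqrt h$ in place of $h$, and the evolution ceases to be the intended Markov chain. A better diffusion routine for the Born encoding would remove this compromise.

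In this work we determine how much better such a routine can be, among routines that treat the current model as a black box and work for every belief. This class contains block-encodings, Fourier transforms, amplitude amplification and the singular value transformations proposed in [3]. For fixed $d$, no routine with fewer than $\sqrt{n!}/\mathrm{poly}(n)$ queries improves by a constant on the worst-case fidelity of *skipping the diffusion*. For general $d$ we obtain the whole trade-off between fidelity and queries, up to a small additive constant and a polynomial factor (Sec. III). For fixed $p<1$ and $d$, we also prove a $\sqrt{n!}/\mathrm{poly}(n)$ bound for Fourier sampling the diffused state to small constant error (Sec. IV).

Born encodings are also known as qsamples [4], and the closest earlier lower bounds concern *index erasure*. Ambainis, Magnin, Roetteler and Roland [5], and later Lindzey and Rosmanis [6], showed that erasing a $k$-valued register can take $\Omega(\sqrt k)$ queries. The register that records one diffusion step has only $\mathcal O(n^2)$ values, so a bound of that form is at most linear in $n$. Our bound grows with the register that is *kept*, even when a single bit is erased. Algorithms for nonlinear transformations of amplitudes are given in [7, 8]. The usual hybrid argument [9], which looks for close inputs with distant outputs, does not help here, because a Markov step never increases the distance between Born encodings.

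Our proof combines the polynomial method [10] with moment matching from classical distribution testing [11, 12]. It interpolates at perfect squares, as in Špalek's dual polynomial for OR [13], and it uses Feinstein's greedy construction of channel codes [14]. The upper bounds apply quantum rejection sampling [15] and fixed-point amplitude amplification [16]. The new content is the lower bounds and the fact that they match. All claims are proved in the appendices, without complexity assumptions.

## II. Fundamentals

### A. Diffusion on the Symmetric Group

Convolution on $\mathbb S_n$ is $(f\star g)(\sigma)=\sum_\tau f(\sigma\tau^{-1})g(\tau)$. Let $\mathbf 1_\sigma$ be the point mass at $\sigma$, let $e$ be the identity, and let $r$ be the uniform distribution on transpositions. The kernel of [3] and its $d$-th power are

$$q=p\,\mathbf 1_e+(1-p)\,r,\qquad \kappa=q^{\star d}.$$

Diffusion sends $h$ to $\kappa\star h$. By the binomial theorem,

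$$\kappa=p^d\,\mathbf 1_e+\kappa_1,\qquad \kappa_1=\kappa'\star r, \tag{1}$$

where $\kappa'\ge0$ has total mass $1-p^d$.

*Measuring the spread.* We describe the walk by the function

$$\Phi(\Lambda)=\Pr_{\tau\sim\kappa}\big[\,n!\,\kappa(\tau)\le\Lambda\,\big].$$

This is the probability of ending at a permutation that is at most $\Lambda$ times as likely as under the uniform distribution. It is nondecreasing, and $\Phi(n!)=1$. For every $E\subseteq\mathbb S_n$,

$$\Phi(\Lambda)\le\kappa(\mathbb S_n\setminus E)+\Lambda|E|/n!. \tag{2}$$

### B. Black-Box Access to the Model

For a nonnegative function $f$ we write $|\sqrt f\rangle=\sum_\sigma\sqrt{f(\sigma)}\,|\sigma\rangle$. An algorithm receives a unitary $U$ with $U|\bot\rangle=|\sqrt h\rangle$, where $|\bot\rangle$ is a fixed extra basis state. A *query* is a possibly controlled call to $U$ or $U^\dagger$. All other operations are free.

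The output $\rho$ may be mixed, and the workspace need not be cleaned. The fidelity with a unit vector $\phi$ is $\langle\phi|\rho|\phi\rangle$. We study

$$F^*(Q)=\sup_{Q\text{-query algorithms}}\ \inf_{h,\,U}\ \langle\sqrt{\kappa\star h}\,|\,\rho\,|\sqrt{\kappa\star h}\,\rangle .$$

*The oracle in the lower bounds.* To prepare a real unit vector $\psi$ orthogonal to $|\bot\rangle$ we use the reflection

$$U_\psi=I-(|\bot\rangle-\psi)(|\bot\rangle-\psi)^{\mathsf T}. \tag{3}$$

It equals its inverse, transpose and complex conjugate, so our lower bounds allow all of these.

## III. Diffusing the quantum model

### A. Diffusion Operation

One strategy is to return the input. It has fidelity at least $p^d$, since $\kappa\star h\ge p^dh$ pointwise. A second strategy runs the walk coherently and erases its starting point by rejection sampling. With $\mathcal O(\sqrt\Lambda)$ queries, this handles the part of the kernel on which $n!\,\kappa\le\Lambda$. Our main result says that the better of the two is essentially optimal.

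**Claim 1 (Fidelity against queries).** *For every $\delta>0$ there is a constant $C$ such that, for all $n\ge2$, $p\in[0,1]$, $d\ge1$ and $Q\ge1$,*

$$\max\{p^d,\ \Phi(Q^2/C)\}-\delta\ \le\ F^*(Q)\ \le\ \max\{p^d,\ \Phi(n^CQ^2)\}+\delta .$$

(The left inequality is proved in App. A and the right one in App. C.)

### B. Marginalization Operation

The obstruction appears already in a simpler task. Given black-box access to $|\sqrt P\rangle$ for a distribution $P$ on $[N]\times[k]$, we ask for $|\sqrt{\bar P}\rangle$, where $\bar P(x)=\sum_cP(x,c)$.

**Claim 2 (Marginalization threshold).** *Fix $k\ge2$ and $0<F<1$, and let*

$$F_k=\frac{4\sqrt k}{(1+\sqrt k)^2}.$$

*As $N\to\infty$, the number of queries needed to reach fidelity $F$ for every $P$ is*

1. *$\mathcal O(1)$ if $F<F_k$;*
2. *$\Omega(\sqrt N/\log N)$ and $\mathcal O(\sqrt N)$ if $F>F_k$.*

*The lower bound holds for the oracles of Eq. (3).*

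(Apps. A and B contain the proof.)

For one bit, $F_2=12\sqrt2-16\approx0.9706$. Fidelity $F_k$ is what one gets by postselecting the second register on the uniform superposition, which is a linear operation.

*Why the threshold is the linear one.* Split the input into $N$ blocks of $k$ amplitudes. The task is to replace each block by its norm. With few queries, the output is very nearly a polynomial of degree $\mathcal O(\log N)$ in any one block. We plant rare, heavy blocks of small total mass, chosen to cancel the contribution of every degree from two up to this bound. Only the affine part of the norm is then visible to the algorithm.

*Why diffusion marginalizes.* Color the products of $t$ disjoint transpositions at random with $k$ colors, where $t$ is a large constant. A product of $t+1$ disjoint transpositions has $t+1$ colored neighbors, so one move of the walk nearly forgets the color. We place translates of this small set around the words of a code that survives the diffusion. The walk then keeps the codeword $x$ and forgets the color $c$. Since $F_k\to0$ as $k$ grows, almost none of this part of the target can be prepared.

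### C. Scalability: number of diffusion steps

Estimating $\Phi$ gives the cost at each stage of the walk.

**Claim 3 (Query complexity).** *Fix $p\in[0,1)$ and $\delta>0$. Let $d$ and $F$ depend on $n$, with $p^d+\delta\le F\le1-\delta$. Let $Q^*$ be the least $Q\ge1$ with $F^*(Q)\ge F$. As $n\to\infty$:*

1. *For every $d$, we have $\sqrt{n!}\,/\,n^{d+\mathcal O(1)}\le Q^*\le\mathcal O(\sqrt{n!})$.*
2. *If $(1-p)d/n\to\theta/2$ for a constant $\theta>0$, then $Q^*=(n!)^{\gamma(\theta)/2+o(1)}$, where*
$$\gamma(\theta)=\sum_{j\ge1}\frac{j^{j-2}}{j!}\,\theta^{j-1}e^{-\theta j}.$$
3. *If $(1-p)d\le(\tfrac12-\eta)\,n\ln n$ for a constant $\eta>0$, then $Q^*\ge\exp(n^\eta)$ for large $n$.*

(App. D contains the proof.)

The function $\gamma$ is the limiting number of cycles per object, found by Berestycki and Durrett [17]. It equals $1-\theta/2$ up to $\theta=1$ and is nonlinear afterwards, so the query exponent inherits their phase transition. The third case extends to any fixed fraction below one of the mixing time, which is $\frac12n\ln n$ transpositions [18].

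## IV. Using the quantum model

### A. Generative Modeling

One query suffices to draw a permutation from $\kappa\star h$: measure the input and run the walk classically. The cost in Claim 1 is that of keeping the model coherent. Coherence is needed for Fourier sampling and for the block-encoding of amplitudes that [3] uses to sharpen a posterior.

### B. Fourier Sampling

Weak Fourier sampling applies the quantum Fourier transform over $\mathbb S_n$ and measures the label $\lambda$ of the irreducible representation. On the input state this takes one query. One might hope to sample $\lambda$ for the diffused state without preparing that state, but this is also expensive.

**Claim 4 (Fourier sampling after diffusion).** *Fix $p\in[0,1)$, $d\ge1$ and $0<\delta\le(1-p^d)/2$. Suppose that a black-box algorithm samples, for every $h$, the weak Fourier distribution of $|\sqrt{\kappa\star h}\rangle$ within total variation distance $(1-p^d)/2-\delta$. Then it makes*

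$$\Omega\!\left(\frac{\sqrt{n!}}{n^{d+1}\log n}\right)$$

*queries.*

(App. E contains the proof.)

## V. Discussion

We have shown that the departure from the Markov chain noted in [3] is a property of the Born encoding under black-box access. For fixed $d$ and $1/2<p<1$, accurate diffusion costs a constant number of queries in the amplitude encoding and $\sqrt{n!}/\mathrm{poly}(n)$ in the Born encoding.

*Scope of the bounds.* The results are for worst-case beliefs. They do not cover an algorithm that can evaluate $h$, inspect the preparation circuit or reread past observations. An efficient Born-encoded filter must use such information or restrict the beliefs it accepts. Our upper bounds count queries only.

*Remaining gaps.* The exponent $C$ in our proof is large, so Claim 1 gives no numerical guidance at the sizes $n=15$ to $30$ suggested in [3]. We leave open the best exponent, and whether the logarithm in Claim 2 can be removed.

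## Appendix A: Details on the upper bounds

### 1. Erasing a register

We use fixed-point amplitude amplification in the following form [16, Theorem 27]. Suppose $\Pi V|0\rangle=a|G\rangle$, where $V$ is unitary, $\Pi$ is a known projector, $|G\rangle$ is a unit vector and $a\ge a_0>0$. Then a circuit with $\mathcal O(a_0^{-1}\log(1/\eta))$ calls to $V$ and $V^\dagger$ maps $|0\rangle$ to within Euclidean distance $\eta$ of $|G\rangle$. Its other gates depend only on $\Pi$, $a_0$ and $\eta$.

**Lemma 1.** *Let $w$ be a distribution on a set $Y$, let $|G_y\rangle$ be unit vectors, and let $K\ge1$. Suppose that one query prepares $\sum_y\sqrt{w(y)}\,|y\rangle|G_y\rangle$. Suppose also that, controlled on $y$, one query prepares $|G_y\rangle$ on a flagged branch with amplitude at least $\sqrt{|Y|w(y)/K}$. Then, for fixed $\eta>0$, $\mathcal O(\sqrt K)$ queries produce a vector within $3\eta$ of $|\sqrt w\rangle|0\rangle$.*

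*Proof.* Prepare the joint state and set the flag. Controlled on $y$, run the amplification circuit with $a_0=\eta/\sqrt K$ backwards. For each $y$ with $w(y)\ge\eta^2/|Y|$, this resets the second register up to error $\eta$. The other labels have total weight at most $\eta^2$, so they contribute error at most $2\eta$. ∎

### 2. The left inequality of Claim 1

Returning the input gives $p^d$. Now put $\Lambda=Q^2/C$. We may assume that $\Phi:=\Phi(\Lambda)\ge\delta$. Let $\kappa_0$ be the restriction of $\kappa$ to $\{n!\,\kappa\le\Lambda\}$, and let $w=\kappa_0\star h/\Phi$.

Apply $|\sigma\rangle|\tau\rangle\mapsto|\tau\sigma\rangle|\sigma\rangle$ to $|\sqrt h\rangle|\sqrt{\kappa_0/\Phi}\rangle$. This gives the joint state of Lemma 1, with

$$|G_y\rangle\propto\sum_\sigma\sqrt{h(\sigma)\,\kappa_0(y\sigma^{-1})}\;|\sigma\rangle .$$

Given $y$, prepare $|\sqrt h\rangle$ and raise a flag with amplitude $\sqrt{n!\,\kappa_0(y\sigma^{-1})/\Lambda}\le1$. The flagged branch is $|G_y\rangle$, with squared amplitude $n!\,\Phi\,w(y)/\Lambda$.

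Lemma 1 therefore applies with $K=\Lambda/\Phi$. We have $K\ge1$ by Eq. (2), and $K\le Q^2/(C\delta)$. Take $\eta=\delta/6$. For $C$ large enough in terms of $\delta$, at most $Q$ queries are used. Since $\kappa\star h\ge\Phi w$, we have $\langle\sqrt{\kappa\star h}|\sqrt w\rangle\ge\sqrt\Phi$. The fidelity is thus at least $\Phi-6\eta=\Phi-\delta$. ∎

### 3. The upper bounds of Claim 2

Copying $x$ in $|\sqrt P\rangle$ gives the joint state of Lemma 1, with $w=\bar P$ and $|G_x\rangle\propto\sum_c\sqrt{P(x,c)}\,|x,c\rangle$. Testing a fresh copy of $|\sqrt P\rangle$ for the label $x$ prepares $|G_x\rangle$ with amplitude $\sqrt{\bar P(x)}$. So $K=N$, and $\mathcal O(\sqrt N)$ queries reach any fixed $F<1$.

For $F<F_k$, put $a=k^{-1/2}$, so that $F_k=4a/(1+a)^2$. Project the second register onto $|+\rangle=a\sum_c|c\rangle$. As the amplitudes are nonnegative, the result is $\sum_xz_x\sqrt{\bar P(x)}\,|x\rangle$ with $a\le z_x\le1$. The projection succeeds with probability at least $1/k$.

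Averaging $(z_x-a)(1-z_x)\ge0$ over $x\sim\bar P$ gives

$$(1+a)\,\mathbb Ez\ \ge\ \mathbb Ez^2+a\ \ge\ 2\sqrt{a\,\mathbb Ez^2}.$$

The fidelity upon success is therefore $(\mathbb Ez)^2/\mathbb Ez^2\ge F_k$, a form of Kantorovich's inequality. A constant number of attempts makes the failure probability smaller than $F_k-F$. ∎

## Appendix B: Details on the Marginalization operation

Our random inputs have the form

$$u=\frac1{\sqrt N}\sum_{x=1}^N|x\rangle\otimes v_x,\qquad v_x\in\mathbb R^k_{\ge0}. \tag{4}$$

We write $\rho$ for the output of the algorithm on the oracle $U_{u/\|u\|}$. If $u=0$, we let $\rho$ be any fixed state.

### 1. Dependence on one block

**Lemma 2.** *Let the $v_x$ be independent, with $\mathbb E\|v_x\|^2\ge1$ and $\|v_x\|\le A\le\sqrt N/8$. Let $m$ be a positive integer, and suppose that the algorithm makes*

$$Q\le\frac{m\sqrt N}{200A} \tag{5}$$

*queries. Fix $x$ and an operator $O$ with $\|O\|\le1$. With probability at least $1-e^{-N/(2A^4)}$ over the other blocks, the function $v_x\mapsto\operatorname{Tr}(O\rho)$ is within $2^{-m/2}$ of a polynomial of degree at most $m$ on the set $\|v_x\|\le A$.*

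*Proof.* Let $u_0$ be $u$ with block $x$ set to zero. If $\|u_0\|<1/2$, then $\sum_{y\ne x}\|v_y\|^2$ is at least $3N/4-1\ge N/2$ below its mean. By Hoeffding's inequality this has probability at most $e^{-N/(2A^4)}$. Fix the other blocks so that $\|u_0\|\ge1/2$.

For *complex* $v$ with $\|v\|\le\sqrt N/4$, set

$$b=\frac{|x\rangle\otimes v}{\sqrt N\,\|u_0\|},\qquad \psi(v)=\Big(\frac{u_0}{\|u_0\|}+b\Big)(1+b^{\mathsf T}b)^{-1/2}.$$

Here $\|b\|\le2\|v\|/\sqrt N\le1/2$, so $\psi$ is holomorphic. For real $v=v_x$ it equals $u/\|u\|$. Since $|(1+z)^{-1/2}-1|\le|z|$ for $|z|\le1/4$,

$$\|\psi(v)-\psi(0)\|\le\|b\|+(1+\|b\|)\|b\|^2\le2\|b\|\le1 .$$

Define $U(v)$ by substituting $\psi(v)$ into Eq. (3). As $\||\bot\rangle-\psi(0)\|=\sqrt2$,

$$\|U(v)-U(0)\|\le(2\sqrt2+1)\,\|\psi(v)-\psi(0)\|\le16\|v\|/\sqrt N .$$

The matrix $U(0)$ is unitary, so $U(v)$ and its controlled version have norm at most $e^{16\|v\|/\sqrt N}$.

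Defer all measurements. For real $v$ we have $U(v)^\dagger=U(v)$. Hence $\operatorname{Tr}(O\rho)$ is a matrix element of a product of fixed unitaries, $O$, and $2Q$ controlled copies of $U(v)$. The same product defines a holomorphic function $f$ with

$$|f(v)|\le e^{32Q\|v\|/\sqrt N}.$$

Expand $f=\sum_jf_j$ into homogeneous polynomials. For $\|v\|\le A$, Cauchy's estimate for $z\mapsto f(zv)$ on $|z|=2$ gives

$$|f_j(v)|\le2^{-j}e^{64QA/\sqrt N}\le2^{-j}e^{0.32m}\le2^{-j}\,2^{m/2}.$$

Summing over $j>m$ finishes the proof. ∎

We will always take $m=\lceil4\log_2N\rceil$, and $A$ will be polylogarithmic in $N$. The sum of the two errors in Lemma 2 is then

$$\Delta:=2^{-m/2}+e^{-N/(2A^4)}=\mathcal O(N^{-2}). \tag{6}$$

### 2. Rare heavy blocks

**Lemma 3.** *For $0<\epsilon\le1/2$ and $m\ge1$ there is a finitely supported random pair $(s,\chi)$, with $1\le s\le4m^2/\epsilon$ and $\chi=\pm1$, such that $\chi=1$ whenever $s=1$, and*

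$$\mathbb E[s^2;\,s\ne1]\le\epsilon,\qquad \mathbb E[\chi s^j]=0\quad(3\le j\le m+2).$$

*Proof.* Let $s_i=4i^2/\epsilon$ for $1\le i\le m$. Let $\ell_i$ be the value at $1$ of the $i$-th Lagrange basis polynomial for these nodes. Then $\sum_i\ell_is_i^{\,j-3}=1$ for $3\le j\le m+2$, and

$$|\ell_i|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le2 .$$

Give the pair $(1,+1)$ weight $1$, and the pair $(s_i,-\operatorname{sgn}\ell_i)$ weight $|\ell_i|/s_i^3$. Divide by the total weight, which is at least one. Then $\mathbb E[\chi s^j]$ is proportional to $1-\sum_i\ell_is_i^{\,j-3}=0$. Also

$$\mathbb E[s^2;\,s\ne1]\le\sum_i\frac{|\ell_i|}{s_i}\le\frac{\pi^2\epsilon}{12}\le\epsilon. \qquad∎$$

In particular, $1\le\mathbb Es^2\le1+\epsilon$ and $\Pr[s\ne1]\le\epsilon$.

### 3. The lower bound of Claim 2

Suppose that an algorithm reaches fidelity $F>F_k$ on every input. Put $\epsilon=(F-F_k)/9$ and $a=k^{-1/2}$.

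*The basic block.* Define a random vector $\zeta\in\mathbb R^k_{\ge0}$ by

$$\zeta=\begin{cases}0&\text{with probability }1-\epsilon,\\ \epsilon^{-1/2}|c\rangle,\ c\text{ uniform},&\text{with probability }\epsilon/(1+a),\\ \epsilon^{-1/2}|+\rangle&\text{with probability }\epsilon a/(1+a).\end{cases}$$

Let $L=2\langle+|\zeta\rangle/(1+a)$ and $R=\|\zeta\|-L$. Direct computation gives

$$\mathbb E\|\zeta\|^2=1,\qquad \mathbb E\big[L\|\zeta\|\big]=\mathbb EL^2=F_k .$$

Hence $\mathbb E[RL]=0$, $\mathbb ER^2=1-F_k$ and $\mathbb ER=\sqrt\epsilon\,(1-F_k)$. By symmetry among the coordinates, $\mathbb E[R\zeta]$ is a multiple of $|+\rangle$. It therefore vanishes, because $\mathbb E[RL]=0$.

Set $g_0=R$ when $\zeta\ne0$, and $g_0=-\mathbb ER/(1-\epsilon)$ when $\zeta=0$. Then $|g_0|\le\epsilon^{-1/2}$ and

$$\mathbb Eg_0=0,\qquad\mathbb E[g_0\zeta]=0,\qquad\mathbb Eg_0^2\le2,\qquad\mathbb E(\|\zeta\|-g_0)^2\le F_k+2\epsilon. \tag{7}$$

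*Adding heavy blocks.* Take $(s,\chi)$ from Lemma 3, independent of $\zeta$, and put

$$v=s\zeta,\qquad g=\chi s\,g_0 .$$

Both $\|v\|$ and $|g|$ are at most $A=4m^2\epsilon^{-3/2}$, and $\mathbb E\|v\|^2\ge1$. For a homogeneous polynomial $f_j$ of degree $j$,

$$\mathbb E[g\,f_j(v)]=\mathbb E[\chi s^{j+1}]\;\mathbb E[g_0f_j(\zeta)].$$

The second factor vanishes for $j\le1$ by Eq. (7). The first vanishes for $2\le j\le m$ by Lemma 3. Thus

$$\mathbb E[g\,f(v)]=0\quad\text{for every polynomial }f\text{ of degree at most }m. \tag{8}$$

Splitting on whether $s=1$, and using $\mathbb E(\|\zeta\|\pm g_0)^2\le6$, we also get

$$\mathbb E(\|v\|-g)^2\le F_k+8\epsilon. \tag{9}$$

*Bounding the fidelity.* Draw $N$ independent copies $(v_x,g_x)$ and run the algorithm on the input of Eq. (4). Put

$$\phi=\frac1{\sqrt N}\sum_x\|v_x\|\,|x\rangle,\qquad \Gamma=\frac1{\sqrt N}\sum_xg_x|x\rangle .$$

The target is $\phi/\|\phi\|$, so $F\|\phi\|^2\le\langle\phi|\rho|\phi\rangle$ always holds. Moreover $\mathbb E\|\phi\|^2\ge1$. Minkowski's inequality, $\rho\le I$ and Eq. (9) give

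$$\sqrt F\le\big(\mathbb E\|\phi-\Gamma\|^2\big)^{1/2}+\big(\mathbb E\langle\Gamma|\rho|\Gamma\rangle\big)^{1/2}\le\sqrt{F_k+8\epsilon}+\big(\mathbb E\langle\Gamma|\rho|\Gamma\rangle\big)^{1/2}. \tag{10}$$

Suppose that Eq. (5) holds, and expand

$$\mathbb E\langle\Gamma|\rho|\Gamma\rangle=\frac1N\sum_{x,y}\mathbb E[g_xg_y\rho_{xy}].$$

The diagonal terms contribute at most $A^2/N$, since $\operatorname{Tr}\rho=1$.

For $x\ne y$, condition on all copies except the $x$-th. This fixes $g_y$. Outside the exceptional event of Lemma 2, $\rho_{xy}$ is within $2^{-m/2}$ of a polynomial of degree at most $m$ in $v_x$. That polynomial contributes zero by Eq. (8). On the exceptional event we use $|\rho_{xy}|\le1$. So $|\mathbb E[g_xg_y\rho_{xy}]|\le A^2\Delta$, and Eq. (6) gives

$$\mathbb E\langle\Gamma|\rho|\Gamma\rangle\le A^2/N+NA^2\Delta=o(1).$$

As $F=F_k+9\epsilon$, this contradicts Eq. (10) for large $N$. Hence Eq. (5) fails, that is,

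$$Q>\frac{\epsilon^{3/2}\sqrt N}{800\,m}=\Omega\Big(\frac{\sqrt N}{\log N}\Big). \qquad∎$$

## Appendix C: Details on the Diffusion operation

We prove the right inequality of Claim 1. Assume $\delta<1$ and set

$$\epsilon=\delta/7,\qquad k=\lceil16/\epsilon^4\rceil,\qquad t=\lceil16k^3/\epsilon^2\rceil .$$

Then $F_k<4/\sqrt k\le\epsilon^2$. We may take $n$ large in terms of $\delta$. For the finitely many other $n$, enlarging $C$ ensures $n^C\ge n!$ and makes the inequality trivial.

### 1. Colors that one move forgets

Let $X$ be the set of products of $t$ disjoint transpositions, so that $|X|\le n^{2t}$. Let $\mu$ be uniform on $X$.

**Lemma 4.** *If $n\ge32kt/\epsilon$, there are distributions $\mu_1,\dots,\mu_k$ on disjoint subsets of $X$ with $\|r\star\mu_c-r\star\mu\|_1\le\epsilon$ for every $c$.*

*Proof.* Color the elements of $X$ independently and uniformly with $k$ colors. Let $\tilde\mu_c$ be $k\mu$ restricted to color $c$.

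Suppose that $y$ is one transposition away from exactly $D\ge1$ elements of $X$. Then $(r\star\tilde\mu_c)(y)/(r\star\mu)(y)$ is distributed as $(k/D)\operatorname{Bin}(D,1/k)$. Its mean absolute deviation from $1$ is at most $\min\{2,\sqrt{k/D}\}$.

Draw $y=\tau\sigma$ with $\tau\sim r$ and $\sigma\sim\mu$. With probability at least $1-4t/n$, the transposition $\tau$ avoids the points moved by $\sigma$, and then $D\ge t+1$. Therefore

$$\mathbb E\sum_c\|r\star\tilde\mu_c-r\star\mu\|_1\le k\big(\sqrt{k/t}+8t/n\big)\le\epsilon/2 .$$

Fix a coloring for which the sum is at most $\epsilon/2$. Each $\tilde\mu_c$ then has mass within $\epsilon/2$ of one. Normalizing it adds at most $\epsilon/2$ to the error. ∎

Put $\omega=\kappa_1\star\mu$, which has mass $1-p^d$. Convolution with $\kappa'$ does not increase the $\ell^1$ norm, so Eq. (1) gives

$$\|\kappa\star\mu_c-\omega\|_1\le p^d+\epsilon\qquad\text{for every }c. \tag{11}$$

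### 2. Labels that the walk remembers

Set

$$N=n^4Q^2,\qquad\Lambda=3N|X|^2/\epsilon\le n^{4t+5}Q^2,\qquad\beta=1-p^d-\Phi(\Lambda)-\epsilon .$$

We first show that

$$F^*(Q)\le p^d+\Phi(\Lambda)+5\epsilon. \tag{12}$$

This is trivial unless $\Lambda<n!$ and $\beta>0$, which we now assume.

Let $H=\{\tau:n!\,\kappa(\tau)>\Lambda\}$ and $W=HX$. Then

$$|W|\le|X|\,n!/\Lambda,\qquad\omega(W)\ge\kappa_1(H)\ge1-p^d-\Phi(\Lambda).$$

We choose $\sigma_1,\dots,\sigma_N$ one at a time, writing $\omega_x=\omega\star\mathbf 1_{\sigma_x}$. We require that

- $X\sigma_x$ is disjoint from every earlier $X\sigma_y$, and
- $\omega_x\big(\bigcup_{y<x}W\sigma_y\big)\le\epsilon$.

For a uniformly random $\sigma_x$, the first condition fails with probability at most $N|X|^2/n!\le1/3$. The mass in the second has mean at most $N|W|/n!\le\epsilon/3$, so that condition also fails with probability at most $1/3$. A valid choice therefore exists at every stage.

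The sets $W_x=W\sigma_x\setminus\bigcup_{y<x}W\sigma_y$ are disjoint, and $\omega_x(W_x)\ge\beta$. Let $\nu_x$ be the restriction of $\omega_x$ to $W_x$, normalized to mass one. Then $\beta\nu_x\le\omega_x$ pointwise, so

$$\|\omega_x-\beta\nu_x\|_1=1-p^d-\beta=\Phi(\Lambda)+\epsilon. \tag{13}$$

### 3. The reduction

The distributions $\mu_{x,c}=\mu_c\star\mathbf 1_{\sigma_x}$ have disjoint supports, and so do the $\nu_x$. Hence

$$V:|x,c\rangle\mapsto|\sqrt{\mu_{x,c}}\rangle,\qquad V':|x\rangle\mapsto|\sqrt{\nu_x}\rangle$$

are isometries. Extend $V$ by $V|\bot\rangle=|\bot\rangle$. For a distribution $P$ on $[N]\times[k]$, put

$$h=\sum_{x,c}P(x,c)\,\mu_{x,c},\qquad w=\sum_x\bar P(x)\,\nu_x .$$

Then $V|\sqrt P\rangle=|\sqrt h\rangle$ and $V'|\sqrt{\bar P}\rangle=|\sqrt w\rangle$. Furthermore,

$$U_{\sqrt h}=VU_{\sqrt P}V^\dagger+I-VV^\dagger,$$

so one controlled query to $U_{\sqrt P}$ simulates a query to $U_{\sqrt h}$.

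Take any $Q$-query diffusion algorithm, with output $\rho$. Undoing $V'$ on its range turns it into a marginalization algorithm of fidelity at least $\langle\sqrt w|\rho|\sqrt w\rangle$. Since $n^4\le N\le n!$,

$$\frac{Q}{\sqrt N/\log N}\le\frac{\log n}{n}\longrightarrow0 .$$

By Claim 2 with $F=\epsilon^2$, for large $n$ some $P$ has $\langle\sqrt w|\rho|\sqrt w\rangle<\epsilon^2$. Fix this $P$.

Eqs. (11) and (13), together with $(\sqrt y-\sqrt z)^2\le|y-z|$, give

$$\big\||\sqrt{\kappa\star h}\rangle-\sqrt\beta\,|\sqrt w\rangle\big\|^2\le\|\kappa\star h-\beta w\|_1\le p^d+\Phi(\Lambda)+2\epsilon=:B .$$

Applying $\rho^{1/2}$ and the triangle inequality shows that the fidelity on input $h$ is at most $(\sqrt B+\epsilon)^2$. If $B\le1$, this is at most $B+3\epsilon$, which proves Eq. (12). If $B>1$, Eq. (12) is trivial.

### 4. From the sum to the maximum

If $p^d\le2\epsilon$ or $\Phi(\Lambda)\le2\epsilon$, Eq. (12) proves the claim for any $C\ge4t+5$.

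Otherwise $\epsilon<p^d\le e^{-(1-p)d}$, so the expected number of transpositions in the walk is at most $\ln(1/\epsilon)$. By Markov's inequality, their number exceeds $J=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$ with probability at most $\epsilon$. At most $n^{2J}$ permutations are products of at most $J$ transpositions. Eq. (2) gives

$$2\epsilon<\Phi(\Lambda)\le\epsilon+n^{2J}\Lambda/n! .$$

Thus $n!\le n^{2J+4t+6}Q^2$. For $C\ge2J+4t+6$ we then have $\Phi(n^CQ^2)=1$, and the claim again holds. ∎

## Appendix D: Details on the number of diffusion steps

We prove Claim 3. Apply Claim 1 with $\delta/2$ in place of $\delta$. It shows that

$$\Phi\big(n^C(Q^*)^2\big)\ge\delta/2, \tag{14}$$

and that $Q^*\le Q$ whenever $\Phi(Q^2/C)\ge1-\delta/2$.

*Case 1.* The support of $\kappa$ has at most $n^{2d}$ elements. Eqs. (2) and (14) give $(Q^*)^2\ge\delta\,n!/(2n^{C+2d})$. The upper bound follows from $\Phi(n!)=1$.

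*Case 2.* Let $\operatorname{cyc}(\tau)$ be the number of cycles of $\tau$. By [17, Theorem 3], the rate-one continuous-time transposition walk at time $\theta n/2$ has $\gamma(\theta)n+o(n)$ cycles in probability. That walk and ours both apply $\theta n/2+o(n)$ transpositions in probability, and each transposition changes the cycle count by one. Running both on the same sequence of transpositions shows that $\operatorname{cyc}(\tau)/n\to\gamma:=\gamma(\theta)$ in probability for $\tau\sim\kappa$.

The function $\kappa$ is constant on conjugacy classes, so $\kappa(\tau)$ is at most the reciprocal of the class size. If $\tau$ has $m_j$ cycles of length $j$, then

$$n!\,\kappa(\tau)\le\prod_jj^{m_j}m_j!\le\prod_j(jm_j)^{m_j}\le n^{\operatorname{cyc}(\tau)} .$$

Hence $\Phi(n^{(\gamma+\eta)n})\to1$ for every $\eta>0$.

Conversely,

$$\sum_\tau n^{\operatorname{cyc}(\tau)}=n(n+1)\cdots(2n-1)\le4^nn! .$$

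Applying Eq. (2) to the permutations with at least $(\gamma-\eta)n$ cycles gives

$$\Phi(\Lambda)\le o(1)+\Lambda\,4^nn^{-(\gamma-\eta)n}.$$

Since $\eta$ is arbitrary and $\ln n!\sim n\ln n$, the two estimates give $Q^*=(n!)^{\gamma/2+o(1)}$.

*Case 3.* A given object is untouched by the walk with probability $\alpha=(1-2(1-p)/n)^d$. The hypothesis gives $n\alpha\ge(1-o(1))n^{2\eta}$. Two given objects are both untouched with probability

$$\Big(1-\frac{4(1-p)}n+\frac{1-p}{\binom n2}\Big)^d\le(1+o(1))\,\alpha^2 .$$

By Chebyshev's inequality, $\tau\sim\kappa$ has at least $M=\lceil n^\eta\rceil$ fixed points with probability $1-o(1)$. There are at most $n!/M!$ such permutations. Eqs. (2) and (14) give $(Q^*)^2\ge(\delta/2-o(1))\,M!/n^C$. This exceeds $\exp(2n^\eta)$ for large $n$. ∎

## Appendix E: Details on Fourier sampling

We prove Claim 4. Use Eq. (4) with $k=1$ and $N=n!$, indexing the blocks by permutations. Put $\epsilon=(\delta/7)^2$.

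### 1. Two indistinguishable ensembles

For $0<\alpha\le\epsilon$, let $Z$ be Bernoulli with mean $\alpha$, and set

$$\zeta(\alpha)=\sqrt\epsilon+\sqrt{1-\epsilon}\;\frac{Z-\alpha}{\sqrt{\alpha(1-\alpha)}} .$$

This variable has mean $\sqrt\epsilon$ and second moment $1$. It lies in $[0,\sqrt\epsilon\,]$ when $Z=0$, and in $[0,2\alpha^{-1/2}]$ always. Write $\zeta_+=\zeta(\epsilon)$ and $\zeta_-=\zeta(\epsilon n^{-2d})$.

Take an independent pair $(s,\chi)$ from Lemma 3. The *dense* ensemble has independent blocks distributed as $s\zeta_\chi$. The *sparse* ensemble has independent blocks distributed as $s\zeta_{-\chi}$. Their $j$-th moments differ by

$$\mathbb E[\chi s^j]\,\big(\mathbb E\zeta_+^j-\mathbb E\zeta_-^j\big),$$

which is zero for all $0\le j\le m$. In both ensembles the blocks have second moment $\mathbb Es^2\in[1,1+\epsilon]$, and are bounded by $A=8m^2n^d\epsilon^{-3/2}$.

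Suppose that Eq. (5) holds. Pass from one ensemble to the other, one block at a time. By Lemma 2, each replacement changes the average probability of any given output by at most $2\Delta$. The total change is at most $2N\Delta=o(1)$.

### 2. The weight of the trivial representation

Let $T$ be the probability of the trivial representation in the weak Fourier distribution of $|\sqrt{\kappa\star h}\rangle$. It is the squared overlap with the uniform superposition, so

$$\|u\|\sqrt T=\frac1N\sum_y\sqrt{S_y},\qquad S_y=\sum_\tau\kappa(\tau)\,v_{\tau^{-1}y}^2 .$$

The event $u=0$ has probability $o(1)$, and we set $T=0$ there. The variance of $\|u\|^2$ is at most $A^4/N=o(1)$, and the $S_y$ are identically distributed. Since $T\le1$,

$$\big|\mathbb E\sqrt T-\mathbb E\sqrt{S_e}\big|\le\mathbb E\big|\|u\|^2-1\big|\le\epsilon+o(1). \tag{15}$$

*Dense ensemble.* Bound $S_e$ from below by replacing $\kappa$ with $\kappa_1$ and keeping only blocks with $s=1$. The resulting sum has mean at least $1-p^d-\epsilon$. Eq. (1) gives $\max\kappa_1\le\binom n2^{-1}$, and $\mathbb E\zeta_+^4=1/\epsilon$, so its variance is $o(1)$. Hence $\mathbb E\sqrt{S_e}\ge\sqrt{1-p^d-\epsilon}-o(1)$. By Eq. (15),

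$$\mathbb ET\ge(\mathbb E\sqrt T)^2\ge1-p^d-3\epsilon-o(1).$$

*Sparse ensemble.* Split $S_e$ into three sums:

- Blocks with $s\ne1$ contribute mean at most $\epsilon$.
- Blocks with $s=1$ and $Z=0$ contribute at most $\epsilon$.
- Blocks with $s=1$ and $Z=1$ contribute mean at most $1$. This sum is nonzero with probability at most $n^{2d}\cdot\epsilon n^{-2d}=\epsilon$.

By Cauchy–Schwarz, the square root of each sum has mean at most $\sqrt\epsilon$. So Eq. (15) gives

$$\mathbb ET\le\mathbb E\sqrt T\le4\sqrt\epsilon+o(1).$$

The two means of $T$ differ by at least $1-p^d-7\sqrt\epsilon-o(1)=1-p^d-\delta-o(1)$. For a sampler as in Claim 4, the average probabilities of outputting the trivial representation must therefore differ by at least $\delta-o(1)$. This contradicts the preceding subsection for large $n$. Hence Eq. (5) fails, and

$$Q>\frac{m\sqrt N}{200A}=\Omega\!\left(\frac{\sqrt{n!}}{n^{d+1}\log n}\right). \qquad∎$$
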